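# Stabilization of Damped Underactuated Lagrangian Systems: Low-Gain Designs and Optimal Rates for Generic Inertia

Claude

*Autonomous unpublished manuscript*

**Abstract.** Controllers for underactuated vessels are often borrowed from nonholonomic vehicles and run at low gain. This note studies the limits of that transfer for set-point stabilization. We consider Lagrangian systems with positive definite viscous damping and no potential forces, whose inertia-free limit is bracket generating. A frequency-domain test assigns to each system an integer $\sigma\ge2$. A sampled feedback stabilizes the system exponentially if $\sigma=2$, and at the rate $t^{-1/(\sigma-2)}$ otherwise. For an open and dense set of inertias, no controller improves on this polynomial rate, measured in a weighted norm and uniformly over initial states. Consequently, $\mathcal K$-exponential stabilizability carries over to every inertia if and only if brackets of length at most two span the tangent space. Otherwise, an arbitrarily small inertia can destroy it. We also find the exact gain range of a known formation tracking law for identical, persistently turning vessels with $m_{11}<2m_{22}$ and strongly monotone sway drag.

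## I. Introduction

A vessel with two propellers resembles a unicycle that slips, and much of its control theory comes from this resemblance. Wang and Loría [1] apply the unicycle tracking law of [2] to fleets of vessels. They handle sway by a small-gain argument, which requires a low surge gain and restricts the reference yaw rate. Pettersen and Krstić [3] find a point that moves exactly as a unicycle and steer it with unicycle parking laws. Earlier stabilizers [4]–[6] also rely on coordinates special to the planar vessel. Two questions arise. For which other vehicles does a nonholonomic design carry over? And is low gain an artifact of the analysis, or does inertia impose a real loss?

The nonholonomic side is well understood. Every bracket-generating driftless system is stabilized by smooth periodic feedback [7], and locally at an exponential rate by continuous periodic feedback [8]. Sampled feedback makes this rate robust to small perturbations of the vector fields [9]. Nonholonomic models arise from mechanical ones in the limit of strong friction [10], [11], and singular perturbations have been used to study tracking with slip [12]. One might therefore expect the exponential rate to survive a small inertia.

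For mechanical systems, second-order effects of oscillatory inputs can provide exponential stabilization [13]. Definite quadratic terms obstruct small-time controllability [14], [15], and controllability with quadratic drift is studied in [16]. To our knowledge, these results do not determine the rate that remains when a quadratic drift opposes motion generated by higher-order brackets.

In this note we determine that rate for generic inertia, assuming positive definite viscous damping, no potential forces, and a bracket-generating limit. The mechanism is simple. A loop of size $r$ and duration $T$ moves the vehicle by about $r^j$ along a bracket of length $j$, while inertia displaces it by about $r^2/T$. If this displacement always opposes the motion, progress requires $T\gtrsim r^{2-j}$. This is harmless for surface vessels, where $j=2$. It excludes exponential stabilization for a submerged ball with two propellers, where $j=4$. Theorem 1 proves the obstruction for all inputs and gives a feedback with the matching rate.

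The change of variables that we use is related to those of [3]–[5]. The feedback combines iterated steering, as in [9], with oscillatory maneuvers, as in [13]. The general results concern set-points. For tracking we treat only surface vessels, for which other laws already succeed under persistent turning alone [17]. Our contribution there is the exact gain range of the law in [1].

Section II contains the results and proofs, Section III gives two examples, and Section IV concludes. The Appendix recalls two standard tools.

## II. Problem Formulation and Main Results

Throughout, $c$ and $C$ denote positive constants that may change from line to line.

### A. Set-Point Stabilization

Consider
$$\dot q=v,\qquad M(q)\dot v+\mathcal C(q,v)v+D(q)v=G(q)\tau, \tag{1}$$
with $q\in\mathbb R^n$, $\tau\in\mathbb R^m$, $m<n$, and state $x=(q,v)$. All coefficients are smooth, $M$ and $D$ are symmetric positive definite, $G$ has rank $m$, and $\mathcal C$ is the Coriolis matrix of $M$. Without inertia, (1) reduces to the nonholonomic system
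$$\dot q=X(q)\tau,\qquad X:=D^{-1}G. \tag{2}$$
Let $\Delta^j$ be the span at $q=0$ of the brackets of length at most $j$ of the columns $X_i$. We use two assumptions, the second only for global statements.

- **(A1)** $\Delta^s=\mathbb R^n$ for some $s$. We take the least such $s$, so $s\ge2$.
- **(A2)** $M^{\pm1}$, $D^{\pm1}$, $G$, and the first derivatives of $M,D,G$ are bounded.

We call (1) *$\mathcal K$-exponentially stabilizable* if some controller achieves $|x(t)|\le\alpha(|x(0)|)e^{-ct}$ for all small $x(0)$, with $\alpha$ of class $\mathcal K$.

#### 1) The stopping point

For a vector field $Y$, half the Lie derivative of the metric $M$ is
$$\mathcal S_Y(q,v):=\tfrac12v^\top(\partial_YM)v+v^\top M\frac{\partial Y}{\partial q}v .$$
Lagrange's equations give
$$\frac{d}{dt}(Y^\top Mv)=\mathcal S_Y(q,v)-Y^\top Dv+Y^\top G\tau. \tag{3}$$
To first order, a coasting vehicle stops at $Q:=q+D^{-1}Mv$. Applying (3) to the columns of $D^{-1}$ yields
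$$\dot Q=X(q)\tau+\Gamma(q,v), \tag{4}$$
where $\Gamma$ is quadratic in $v$. Let $\mathcal E:=\frac12v^\top Mv$. Near the origin, and globally under (A2),
$$|\dot Q-X(Q)\tau|\le C(|v|^2+|\tau|^2),\qquad \dot{\mathcal E}\le-c|v|^2+C|\tau|^2. \tag{5}$$
The second inequality implies
$$|v(t)|\le Ce^{-ct}|v(0)|+C\sup_{[0,t]}|\tau|,\qquad \int_0^t|v|^2\le C|v(0)|^2+C\int_0^t|\tau|^2. \tag{6}$$

#### 2) Transfer at low gain

Let $u(t,q)$ be a continuous, time-periodic feedback for (2). Suppose that it has a time-periodic, locally Lipschitz, positive definite, radially unbounded Lyapunov function $V$. Suppose also that on $q\ne0$ the function $V$ is $C^1$, $\partial_qV$ is bounded, and
$$\partial_tV+\partial_qV\,Xu\le-W(q),$$
with $W$ continuous and positive definite.

**Proposition 1 (Transfer).** *Assume (A2). There is $\kappa>0$ with the following property. If $\gamma:\mathbb R^n\to[0,1]$ is continuous, positive away from zero, and satisfies $\gamma|u|^2\le\kappa W$, then*
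$$\tau=\gamma(Q)u(\phi,Q),\qquad\dot\phi=\gamma(Q)$$
*renders $x=0$ uniformly globally asymptotically stable (UGAS), uniformly in $\phi(0)$.*

*Proof.* By (5), for large $L$ the function $V(\phi,Q)+L\mathcal E$ has derivative at most $-\gamma W-|v|^2+C\gamma^2|u|^2$ almost everywhere. Take $\kappa=1/(2C)$. ∎

A constant gain is allowed when $|u|^2\le CW$. In general, the condition slows the controller down near the target. We show next when such a loss is unavoidable.

#### 3) The index

Let $\lambda$ be a covector that annihilates $\Delta^2$. Choose a function $z$ with $dz(0)=\lambda$ and $X_iz=O(|q|^2)$; one is exhibited below. Let $S_\lambda$ be the symmetric matrix of $\mathcal S_Y(0,\cdot)$ for $Y=D^{-1}\nabla z$. With all matrices evaluated at $q=0$, define
$$H_\lambda(\vartheta):=\Theta^*S_\lambda\Theta,\qquad \Theta:=(D\cos\vartheta+iM\sin\vartheta)^{-1}G,\qquad \vartheta\in[0,\pi/2].$$
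This Hermitian matrix measures the mean drift along $\lambda$ under small oscillations of frequency $\tan\vartheta$.

The construction is coordinate-free, and $H_\lambda$ does not depend on $z$. Indeed, the Hessians of two choices differ by a symmetric $P$ with $PX=0$. The two forms then differ by $\operatorname{Re}\eta^*Pv$, where $\eta=D^{-1}Mv$. On the range of $\Theta$ we have $Pv\cos\vartheta=-iP\eta\sin\vartheta$, so this difference vanishes.

Call $\lambda$ *semidefinite* if $H_\lambda\ge0$ on $[0,\pi/2]$, and *definite* if $H_\lambda>0$ there.

**Definition.** The *index* $\sigma$ is the least $j\ge2$ such that no nonzero semidefinite covector annihilates $\Delta^j$. The system is *nondegenerate* if $\sigma=2$, or if some definite covector annihilates $\Delta^{\sigma-1}$.

Under (A1), $2\le\sigma\le s$.

#### 4) The optimal rate

We now use the local coordinates of the Appendix, which have weights $w_k$ and properties (F1)–(F3), and we compute $Q$ in them. By (F3), we may take $z=\lambda q$ above, so that
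$$v^\top S_\lambda v=\lambda\Gamma(0,v). \tag{7}$$
Define the weighted norms
$$|q|_\sigma:=\sum_k|q_k|^{1/\bar w_k},\qquad \bar w_k:=\min\{w_k,\sigma\},\qquad \|x\|:=|Q|_\sigma+|v|^{2/\sigma}.$$
Near the origin, $c|x|\le\|x\|\le C|x|^{1/\sigma}$. By Taylor's formula, a function of order at least $l$ is $O(|q|_\sigma^{\min\{l,\sigma\}})$. Since $|q-Q|\le C|v|$, property (F3) gives for the rows $X^k$ of $X$
$$|X^k(q)|\le C|q|\left(|Q|_\sigma^{\min\{w_k-2,\sigma\}}+|v|\right),\qquad w_k\ge2. \tag{8}$$

A *sampled feedback* reads the state at discrete times and selects the input until the next reading.

**Theorem 1 (Optimal rate).** *Consider (1) under (A1).*

1. *There is a sampled feedback such that, for all small $x(0)$,*
$$\|x(t)\|\le\begin{cases}C\|x(0)\|e^{-ct},&\sigma=2,\\ C\min\{\|x(0)\|,\;t^{-1/(\sigma-2)}\},&\sigma\ge3.\end{cases}$$
*If (A2) holds and the $X_i$ are bracket generating everywhere, the feedback extends globally. Every solution then reaches the domain of this estimate, with time and excursion bounded on bounded sets of initial states.*

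2. *Suppose that the system is nondegenerate and $\sigma\ge3$. There are $c_0>0$ and rest states arbitrarily close to the origin from which no locally integrable input achieves either of the bounds*
$$\|x(t)\|\le c_0(1+t)^{-1/(\sigma-2)}\quad\forall t\ge0,\qquad\quad |x(t)|\le c_0(1+t)^{-1}\quad\forall t\ge0. \tag{9}$$

3. *Fix $D$ and $G$. Nondegeneracy holds on an open and dense set of first-order jets $(M(0),\partial M(0))$. On a nonempty open subset, $\sigma=s$. Neither nondegeneracy nor $\sigma$ changes when $M$ is multiplied by a positive constant.*

*Proof.* **Item 1)** Write $q=(q',q'')$, where $q''$ collects the coordinates of weight greater than $\sigma$. Split $Q$, $X$ and $\Gamma$ likewise. We correct $Q''$ by inertial drift and $Q'$ by slow nonholonomic motion. If $\sigma=s$, then $q''$ is empty and the steps concerning it are omitted.

*Oscillatory maneuvers.* Consider the smooth compactly supported solutions of
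$$M(0)\dot v+D(0)v=G(0)\tau. \tag{10}$$
The vectors $\int\Gamma''(0,v)\,dt$ form a convex cone, because solutions may be scaled and concatenated.

We claim that this cone is the whole space. Let $\lambda\ne0$ annihilate $\Delta^\sigma$. It is not semidefinite, so there are $\omega\in(0,\infty)$ and $b\in\mathbb C^m$ such that $v_0:=\operatorname{adj}(i\omega M+D)Gb$ satisfies $v_0^*S_\lambda v_0<0$. Take a nonzero $\chi\in C_c^\infty(\mathbb R)$ and set
$$\psi=\chi(t/T)\operatorname{Re}(be^{i\omega t}),\qquad v=\operatorname{adj}(M\partial_t+D)G\psi,\qquad\tau=\det(M\partial_t+D)\psi .$$
This pair solves (10). By (7),
$$\lambda\int\Gamma(0,v)\,dt=\frac T2\,v_0^*S_\lambda v_0\int\chi^2+O(1),$$
which is negative for large $T$. Thus the cone lies in no closed half-space, and the claim follows.

Choose one maneuver for each signed basis vector, then scale and concatenate them. This gives $T_1>0$ and, for each $y$, a solution $(v_y,\tau_y)$ of (10) supported in $[0,T_1]$ with
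$$\int\Gamma''(0,v_y)\,dt=y,\qquad |v_y|+|\tau_y|\le C|y|^{1/2}. \tag{11}$$

*Rescaling.* For small $r>0$, put $\bar Q_k=Q_k/r^{\bar w_k}$ and $\bar v=v/r^{\sigma/2}$. By (5),
$$\left|\dot{\bar Q}-X_r(\bar Q)\frac\tau r\right|\le Cr^{-\sigma}(|v|^2+|\tau|^2),\qquad X_r^k(\bar Q):=r^{1-\bar w_k}X^k(Q).$$
By (F1), $X_r\to X_0$ uniformly on bounded sets as $r\to0$, where $X_0'=\hat X'$ and $X_0''=0$. Each row of $X_0$ is a polynomial in coordinates of lower weight. Its solutions therefore stay bounded under inputs and additive perturbations that are bounded in $L^1$.

Gronwall's inequality now gives the following. Suppose that, on some interval, $|\bar Q|\le L$ initially and
$$\int|\tau|\le Lr,\qquad I:=r^{-\sigma}\int(|v|^2+|\tau|^2)\le L.$$
Then, for small $r$,
$$|\bar Q|\le C_L,\qquad|\bar Q-\xi|\le C_LI+o(1), \tag{12}$$
where $\xi$ solves $\dot\xi=X_0(\xi)\tau/r$ from the same initial point. These bounds do not depend on the length of the interval.

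*One cycle.* Read the state and let $r=\|x\|$. If $r=0$, set $\tau=0$ thereafter. Otherwise perform the three steps below. The number $\delta\in(0,1)$ is fixed at the end, and the constants $C$ in these steps do not depend on it. The estimates keep $x=O(r)$, so (5) and (6) apply throughout.

(a) Set $\tau=0$ for a time $T_0(\delta)$ long enough that $|\bar v|\le\delta$. By (4) and (6), $|\bar Q|\le C$ during this step.

(b) Read $y=-\bar Q''$ and apply $\tau=r^{\sigma/2}\tau_y$ for time $T_1$. By (6) and (12), $\bar Q$ and $\bar v$ stay bounded. Hence $q=O(r)$, and $\bar v$ solves (10) with input $\tau_y$, up to an error $o(1)$. It follows that $|\bar v-v_y|\le C\delta+o(1)$. By (8), and since $\sigma-1\ge\sigma/2$,
$$|X''(q)\tau|\le Cr\,(r^{\sigma-1}+r^{\sigma/2})\,r^{\sigma/2}\le Cr^{\sigma+1}.$$
Equations (4) and (11) then show that $|\bar Q''|+|\bar v|\le C\delta+o(1)$ at the end of the step.

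(c) Read $\bar Q'$. By (F2), an input $u$ with $|u|\le C$ steers $\dot\xi'=\hat X'(\xi')u$ from this point to zero in unit time. Apply
$$\tau(t)=\frac rT\,u(t/T)\quad\text{for the time}\quad T=r^{2-\sigma}/\delta.$$
Then $\int|\tau|\le Cr$, $\int|\tau|^2\le C\delta r^\sigma$, and $|\tau|\le C\delta r^{\sigma/2}$. By (6) and (12), the step ends with $|\bar Q|+|\bar v|\le C\delta+o(1)$.

Fix $\delta$ small, and then restrict $r$ to be small. The cycle keeps $\|x\|\le Cr$, ends with $\|x\|\le r/2$, and lasts between $1$ and $Cr^{2-\sigma}$.

*Iteration.* Let $r_l$ be the value of $r$ in cycle $l$, so $r_{l+1}\le r_l/2$. If $\sigma=2$, the cycles have bounded length, which gives the exponential estimate. If $\sigma\ge3$, then during cycle $l$
$$t\le C\sum_{i\le l}r_i^{2-\sigma}\le Cr_l^{2-\sigma},\qquad\|x(t)\|\le Cr_l,$$
which gives the polynomial estimate.

*Global extension.* Use the original coordinates and let $|x(0)|\le R$. Coast for a time $T$. By (4) and (6), $Q$ stays in a ball that depends only on $R$. By Chow's theorem, a uniformly bounded input steers (2) from any point of this ball to zero in unit time. Apply the input for the current $Q$, slowed to duration $T$. By (5), (6) and Gronwall's inequality, the excursion is bounded and the final state satisfies $|Q|+|v|\le C_R/T$. Take $T=T(R)$ large.

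**Item 2)** Let $\lambda$ be definite and annihilate $\Delta^{\sigma-1}$. We construct a function whose derivative does not contain $\tau$.

Let the columns of a smooth matrix $N(q)$ form a basis of $\ker G^\top$, and put $p=N^\top Mv$. By (3),
$$\dot p=-N^\top Dv+O(|v|^2).$$
At $q=0$, the pair $(p,a)=(N^\top Mv,G^\top v)$ is a linear coordinate system for $v$. In these coordinates $-N^\top Dv=Ap+Ba$, where $A=-N^\top DN(N^\top MN)^{-1}$ is Hurwitz. The range of $\Theta$ is $\{i\omega p=Ap+Ba\}$ with $\omega=\tan\vartheta$, and it is $\{p=0\}$ when $\vartheta=\pi/2$. The Kalman–Yakubovich–Popov lemma in the Appendix therefore gives $K=K^\top$ such that, at $q=0$,
$$v^\top S_\lambda v+2p^\top KN^\top Dv\ge3c|v|^2. \tag{13}$$

Let $X^\dagger$ be the left pseudoinverse of $X$, and define
$$\beta=\lambda XX^\dagger,\qquad Y=D^{-1}(\lambda-\beta)^\top,\qquad Z=\lambda q+Y^\top Mv-p^\top Kp.$$
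Then $Y^\top G=0$. The covector $\lambda$ involves only coordinates of weight at least $\sigma$, so (F3) and (8) give
$$|\beta|\le C|q|^2,\qquad|\beta|\le C|q|\left(|Q|_\sigma^{\sigma-2}+|v|\right). \tag{14}$$
The first bound implies $\mathcal S_Y(0,v)=v^\top S_\lambda v$. Hence, by (3) and (13), near the origin
$$\dot Z=\beta v+\mathcal S_Y(q,v)-2p^\top K\dot p\ \ge\ 2c|v|^2-|\beta||v|.$$

Suppose that a solution starts at rest at $q_0$ and satisfies one of the bounds (9), with $c_0$ small. Then (14) yields
$$\dot Z\ge c|v|^2-Cc_0\frac{|q||v|}{1+t}.$$
Put $b=\|v\|_{L^2(0,T)}$. Hardy's inequality gives
$$\left\|\frac q{1+t}\right\|_{L^2(0,T)}\le|q_0|+\left\|\frac{q-q_0}{t}\right\|_{L^2(0,T)}\le|q_0|+2b.$$
Therefore, for $c_0$ small enough, independently of $q_0$, $T$ and the input,
$$Z(T)-\lambda q_0\ge(c-2Cc_0)b^2-Cc_0|q_0|b\ge-|q_0|^2.$$
Since $Z(T)\to0$, we obtain $\lambda q_0\le|q_0|^2$. This fails on an open ball whose boundary contains the origin.

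**Item 3)** The matrix $H_\lambda(\vartheta)$ depends continuously on $\lambda$, $\vartheta$ and the first-order jet of $M$. By compactness, definiteness of a given $\lambda$ is an open condition. So is the absence of semidefinite unit covectors annihilating $\Delta^j$. Thus $\sigma$ cannot increase under small perturbations, and the nondegenerate jets form an open set on which $\sigma$ is locally constant.

Replacing $M$ by $e^{a\lambda q}M$, with $a\in\mathbb R$, leaves $\Theta$ unchanged and adds $\frac a2(\lambda D^{-1}\lambda^\top)M$ to $S_\lambda$. In any nonempty open set of jets, choose one that minimizes $\sigma$. Then $\sigma$ is constant nearby. If $\sigma=2$, this jet is nondegenerate. Otherwise some nonzero semidefinite $\lambda$ annihilates $\Delta^{\sigma-1}$, and every small $a>0$ makes it definite. This proves density.

If $s\ge3$, a large $a$ makes any chosen nonzero $\lambda$ annihilating $\Delta^{s-1}$ definite, and then $\sigma=s$. If $s=2$, then $\sigma=s$ always. Finally, scaling $M$ multiplies $S_\lambda$ by a positive constant and only reparametrizes the ranges of $\Theta$. ∎

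**Corollary 1 (Exponential stabilization).** *Assume (A1). A nondegenerate system is $\mathcal K$-exponentially stabilizable if and only if $\sigma=2$. For fixed $D$ and $G$, this property holds for every inertia if and only if $s=2$. If $s\ge3$, there is $M$ such that it fails for $\varepsilon M$, for every $\varepsilon>0$.*

*Proof.* A $\mathcal K$-exponential estimate implies the second bound in (9) for small $x(0)$. The statements now follow from Theorem 1. ∎

**Remark 1.** The obstruction concerns uniform rates; an individual solution may eventually converge faster. Under the hypotheses of Item 2, consider any controller that makes the origin Lyapunov stable. As the initial states in Item 2 tend to zero, the times at which (9) fails must tend to infinity. Hence, for every small $r>0$,
$$\limsup_{t\to\infty}\ t^{1/(\sigma-2)}\sup_{\|x(0)\|\le r}\|x(t)\|\ge c_0 .$$
The feedback of Item 1 makes this quantity finite.

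### B. Formation Tracking of Surface Vessels

We return to the chain of identical vessels in [1]. Vessel $i$ has body velocities $(v_{xi},v_{yi},\omega_i)$, and vessel $0$ is the reference. We allow nonlinear sway drag:
$$m_{22}\dot v_{yi}+m_{11}v_{xi}\omega_i+F(v_{yi})=0,\qquad F\in C^1,\quad F'\ge d_{22}>0.$$
Drop the index $i$ and mark the predecessor by $l$. The body-frame formation errors satisfy
$$\begin{aligned}
\dot e_x&=\omega e_y+v_x-v_{xl}\cos e_\theta-v_{yl}\sin e_\theta,\\
\dot e_y&=-\omega e_x+v_y+v_{xl}\sin e_\theta-v_{yl}\cos e_\theta,\qquad \dot e_\theta=\omega-\omega_l .
\end{aligned}$$
The kinematic law of [1] is
$$v_x^*=v_{xl}-k_xe_x,\qquad\omega^*=\omega_l-k_\theta\tanh e_\theta,\qquad k_\theta>0.$$
We choose the surge force and yaw torque so that $\tilde v_x=v_x-v_x^*$ and $\tilde\omega=\omega-\omega^*$ obey $\dot{\tilde v}_x=-k_d\tilde v_x$ and $\dot{\tilde\omega}=-k_d\tilde\omega$, with $k_d>0$. Let $\bar v_y=v_y-v_{yl}$.

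**Proposition 2 (Exact gain range).** *Let $m_{11}<2m_{22}$. Suppose that the reference velocities and $\dot\omega_0$ are bounded, and that $\inf_t\int_t^{t+T}\omega_0^2>0$ for some $T$. If*
$$0<k_x<d_{22}/m_{11},$$
*the origin of the errors $(e_x,e_y,e_\theta,\tilde v_x,\bar v_y,\tilde\omega)$ of all followers is UGAS. If $k_x\ge d_{22}/m_{11}$, asymptotic stability fails for $F(v_y)=d_{22}v_y$ along every steady turn.*

*Proof.* Fix a ball of initial errors. The constants below may depend on it, but not on the initial time. Let $\eta$ collect $(e_\theta,\tilde v_x,\tilde\omega)$ for all followers. Its dynamics are autonomous, globally asymptotically stable and locally exponentially stable. Thus $|\eta(t)|\le C|\eta(t_0)|e^{-c(t-t_0)}$, and $|\omega_i-\omega_0|\le C|\eta|$.

Assume inductively that the predecessor's velocities are bounded. Put $\mu=m_{11}/m_{22}$, $e=(e_x,e_y)$ and $\zeta=e_y+\bar v_y/(\mu k_x)$. Write $F(v_y)-F(v_{yl})=m_{22}d(t)\bar v_y$, where $d(t)\ge d_{22}/m_{22}>\mu k_x$. Up to a perturbation bounded by $C|\eta|(1+|e|)$,
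$$\begin{aligned}
\dot e_x&=-k_xe_x+\omega_0e_y,\\
\dot e_y&=-\omega_0e_x+\mu k_x(\zeta-e_y),\\
\dot\zeta&=-(d(t)-\mu k_x)(\zeta-e_y).
\end{aligned}\tag{15}$$
The variables $e_y$ and $\zeta$ attract each other, which suggests a maximum-type function, as in consensus theory [18]. Let $U=\max\{|e|,|\zeta|\}$. If $|\zeta|\ge|e|$, then $|\zeta|$ does not increase along (15). Also, since $|e_y|(|e|-|e_y|)\le e_x^2/2$,
$$\tfrac12\tfrac d{dt}|e|^2\le-k_x\left(1-\tfrac\mu2\right)e_x^2-\mu k_x|e_y|(|e|-|\zeta|). \tag{16}$$
Hence $U$ is nonincreasing along (15). With the perturbation, $\dot U\le C|\eta|(1+U)$ almost everywhere. So $U$ is bounded, and $d(t)\le\bar d$ for some $\bar d$.

We claim that (15) is exponentially stable, uniformly over initial times and measurable $d$ with values in $[d_{22}/m_{22},\bar d]$. Otherwise, there are solutions along which $U$ starts at $1$ and stays above $1-1/j$ for a time $j$. Translate time and pass to a subsequence. The solutions and $\omega_0$ converge locally uniformly, and $d$ converges weak-$*$. The limit solves (15) with a persistently exciting yaw rate and has $U\equiv1$.

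If $|\zeta|<1$ at some time, then $|e|=1$ nearby while (16) is strictly negative, which is impossible. Hence $|\zeta|\equiv1$. It follows successively that $e_y=\zeta$, that $e_x=0$, and that the limiting yaw rate vanishes. This contradiction proves the claim.

Variation of constants now bounds $(e,\zeta)$ by $Ce^{-c(t-t_0)}$ times the initial error. The follower's velocities are bounded, which closes the induction and proves UGAS.

Finally, let the drag be linear and $\omega_0$ constant. On the invariant set $\eta=0$, the first follower obeys (15) exactly, with $d=d_{22}/m_{22}$. The characteristic polynomial is
$$z(z+k_x)(z+d)+\omega_0^2(z+d-\mu k_x),$$
which has a nonnegative root if $\mu k_x\ge d$. ∎

## III. Examples

**A surface vessel with two propellers.** Let the body-frame inertia and damping be any constant symmetric positive definite matrices, with surge force and yaw torque as inputs. Since $(D^{-1})_{33}>0$, the plane $\Delta^1$ contains a velocity with nonzero yaw rate. It also contains a nonzero pure translation. Their bracket is a nonzero perpendicular translation, so $s=\sigma=2$. Assumption (A2) holds in position and heading coordinates. Theorem 1 thus gives global stabilization at an exponential rate for every such vessel.

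For the vessel simulated in [1], $m_{11}=1.012$, $m_{22}=1.982$ and $d_{22}=18.99$. The threshold in Proposition 2 is about $18.76$, whereas [1] uses $k_x=0.2$. No inequality relating the yaw rate to its excitation level is needed.

**A submerged ball with two propellers.** Consider a homogeneous, neutrally buoyant ball with body angular velocity $\Omega$ and body linear velocity $\nu$. Two propellers at the body point $\ell\mathbf e_3$, with $\ell>0$, produce the thrust $f=(\tau_1,\tau_2,0)$ and the reaction torque $hf$, with $h\ne0$. Take $D=I$ and $M=\varepsilon I$ in the body frame, so that
$$\varepsilon\dot\Omega+\Omega=hf+\ell\,\mathbf e_3\times f,\qquad \varepsilon(\dot\nu+\Omega\times\nu)+\nu=f.$$
Here $\Delta^1=\{(hf+\ell\,\mathbf e_3\times f,\ f)\}$. The bracket of the two input fields is $((h^2+\ell^2)\mathbf e_3,\ 2h\mathbf e_3)$. Brackets of length three add the translations orthogonal to $\mathbf e_3$, and those of length four add the translation along $\mathbf e_3$. Hence $s=4$, and $\Delta^3$ is annihilated by
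$$\lambda(\Omega,\nu)=\nu_3-\frac{2h}{h^2+\ell^2}\,\Omega_3.$$

Since $M=\varepsilon D$, the range of $\Theta$ is always the complexification of $\Delta^1$. By (3), the form $S_\lambda$ is the derivative of $z+\varepsilon\dot z$ along unforced motion at the origin. Write $\dot z=\alpha(q)\xi$ with $\xi=(\Omega,\nu)$. For fixed $\xi\in\Delta^1$ we have $\alpha(q)\xi=O(|q|^2)$, so $\dot\alpha\,\xi=0$ at the origin. Therefore, on $\Delta^1$,
$$\xi^\top S_\lambda\xi=\lambda(\xi+\varepsilon\dot\xi)=-\varepsilon(\Omega\times\nu)_3=\varepsilon\ell|\nu|^2 .$$
Thus $\lambda$ is definite and $\sigma=4$. For $\varepsilon=0$ the vehicle is $\mathcal K$-exponentially stabilizable [8]. For every $\varepsilon>0$ it is not, and its optimal uniform rate in the weighted norm is $t^{-1/2}$.

## IV. Conclusion

For viscously damped Lagrangian systems without potential forces, exponential stabilizability of the bracket-generating limit survives every inertia exactly when brackets of length at most two suffice. For generic inertia, the index $\sigma$ decides whether it survives and gives the optimal polynomial rate when it does not. For degenerate inertias, Theorem 1 gives an achievable rate only. Potential forces, quadratic drag in the general model, and attaining the optimal rate by continuous feedback are not treated here.

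## Appendix: Privileged Coordinates and the KYP Lemma

Given weights $w_k$, the *order* of a smooth function is the least weighted degree of a monomial in its Taylor series at zero. Under (A1), there are local *privileged coordinates*, with weights $1=w_1=\dots=w_m<w_{m+1}\le\dots\le w_n=s$, that have the following properties [19].

- **(F1)** $\Delta^j$ is spanned by the coordinate directions of weight at most $j$. The row $X^k$ has order at least $w_k-1$.
- **(F2)** Let $\hat X^k$ be the part of $X^k$ of weighted degree $w_k-1$. The system $\dot\xi=\hat X(\xi)u$ can be steered from any point to zero in unit time, with inputs uniformly bounded over bounded sets of initial points.

Coordinates remain privileged under a change that is tangent to the identity and whose $k$th component has order at least $w_k$. We use this to arrange a third property.

- **(F3)** If $w_k\ge2$, then $X^k=\sum_{l\le m}q_lh^k_l(q)$, where the $h^k_l$ are smooth and have order at least $w_k-2$.

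Write $q=(a,y)$ with $a\in\mathbb R^m$, and let $\Psi=X^y(X^a)^{-1}$. Replace $y$ by $y-\Psi(0,y)a$, which is a change of the above type. The derivative of the new $y$ along each $X_i$ vanishes on $\{a=0\}$. Taylor's formula in $a$, together with (F1), gives (F3).

**Lemma (Kalman–Yakubovich–Popov, strict form [20]).** *Let $A,B$ be real matrices, with $A$ Hurwitz, and let $\Pi(p,a)$ be a real quadratic form. Suppose that its Hermitian extension is positive definite on $\{i\omega p=Ap+Ba\}$ for every real $\omega$, and on $\{p=0\}$. Then there is $K=K^\top$ such that $\Pi(p,a)-2p^\top K(Ap+Ba)$ is positive definite. Controllability of $(A,B)$ is not required.*
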